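# WORST-CASE SIMULATION TIMES ON INTEGER PACKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly matching upper and lower bounds are proved for the worst-case relaxation time of the nearest-neighbor Metropolis chain on sets $\{\mathbf x\in Z_+^d: A\mathbf x\le\mathbf b\}\subset\{0,\ldots,a-1\}^d$ with $A\ge0$ and $d\ge 8$. The inverse temperature is $\beta$, and the objective is an arbitrary function of range $h$. For fixed $a$ the worst case has exact order $e^{\beta h}2^{d\log a/\log(2a)}$. With $a$ unrestricted, the best constant in a bound by $e^{\beta h}$ times the squared diameter is $2^{d-2\sqrt{2d}+O(\log d)}$.

**Key words.** Markov chains, spectral gap, annealing, packing constraints, monotone coupling

**AMS subject classifications.** 60J10, 60J20, 90C10

## 1. Introduction.

The subject of this article is the number of steps that a local Markov chain can require on the nonnegative integer solutions of $A\mathbf x\le\mathbf b$, where $A$ has nonnegative integer entries. We call a finite set $S\subset Z_+^d$ of this kind, with at least two points, a *packing set*. The chain proposes to change one coordinate by $\pm1$. It accepts by the Metropolis rule for the distribution $\mu\propto e^{-\beta f}$, where $f$ is an objective function of range $h=f_{\max}-f_{\min}$.

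Dinwoodie [5, proof of Proposition 3.1] showed that the spectral gap $\gamma$ of this chain satisfies

$$1/\gamma\le d\,2^{d+1}\,\Pi\,\mu_{\max}\,e^{\beta h}D^2. \tag{1.1}$$

Here $\Pi$ is the number of lattice points in the smallest box containing $S$, and $D=\max_{\mathbf x\in S}\sum_ix_i$ is within a factor of two of the $L^1$ diameter. The factor $D^2$ is natural, but its coefficient grows quickly with the dimension. For the uniform distribution on a large simplex the coefficient is about $d2^{d+1}d!$. We ask how much of this growth is necessary.

Theorems 3.1 and 3.2 give the answer for $d\ge8$. Over packing sets in $\{0,\ldots,a-1\}^d$ and objective functions of range $h$, they determine the worst relaxation time $1/\gamma$ up to a factor $O(\min\{\log^4(2a),d^2\})$, at every temperature. There are two main consequences.

First, the coefficient of $e^{\beta h}D^2$ in (1.1) can be replaced by

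$$2^{\,d-2\sqrt{2d}+O(\log d)},$$

and this is best possible, already for $\beta=0$. Thus $\Pi\mu_{\max}$ can be dropped altogether, while the base 2 cannot be lowered. Second, for each fixed $a$ the worst relaxation time has exact order

$$e^{\beta h}\,2^{\,d\log a/\log (2a)}$$

as $d\to\infty$, and so does the worst mixing time. The growth rates for $a=2,3,4$ are approximately $1.414$, $1.530$, and $1.587$.

Bounds of order diameter squared for classes of convex lattice sets in fixed dimension appear in [3] and [11]. For monotone sets in growing dimension, the closest work concerns $a=2$ and $\beta=0$. Ding and Mossel [4, Example 1.3] observed that two subcubes meeting in a point can mix in time as large as a constant times $2^{d/2}$. Fei and Ferreira Pinto [6] proved $1/\gamma\le 2d\,2^d/|S|$, and mixing estimates in terms of $|S|/2^d$ were sharpened in [2]. Combining [6] with the elementary estimate $1/\gamma\le2d^2|S|$ gives $O(d^{3/2}2^{d/2})$, so for $a=2$ our contribution is to remove the polynomial factor. For $a\ge3$ we know of no earlier determination of the exponential rate. With binary variables and a fixed number of constraints, the uniform chain mixes in polynomial time [9]. Our examples have $d$ linearly independent constraints.

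The lower bound develops the example of [4] by balancing many binary variables against a few variables of large range. The upper bound moves mass along rounded line segments. Transport between the positive and negative parts of a test function was used for Poincaré inequalities on continuous convex sets in [1]. Monotone couplings on the lattice, and the description of fibers in Lemma 2.2, come from the proofs in [7] and [10] of discrete Prékopa–Leindler inequalities such as that of [8]. We add an unequal weighting of the two marginals, which yields the correct exponent. A stability estimate for the first move, Lemma 2.3, then yields the exact order for fixed $a$. The passage from a Nash-type inequality to mixing is in the manner of [3].

We use the following notation. Throughout, $d\ge8$ and $a\ge2$ are integers, $I=\{0,\ldots,a-1\}$, and $C$ denotes a positive absolute constant that may change from line to line. Put

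$$\Lambda=\log_2(2a),\qquad \ell=\min\{\Lambda,\sqrt{d/2}\},\qquad G(\lambda)=d-\frac d\lambda-2\lambda .$$

Then $\ell\ge2$. The quantity that governs the worst case is

$$\Phi=a^22^{G(\ell)}=\begin{cases}\tfrac14\,2^{\,d\log a/\log(2a)}&\text{if }\Lambda\le\sqrt{d/2},\\[2pt] a^2\,2^{\,d-2\sqrt{2d}}&\text{if }\Lambda\ge\sqrt{d/2}.\end{cases} \tag{1.2}$$

Section 2 defines the chain and proves the transport estimate. Section 3 applies it to Gibbs distributions and constructs the slow examples.

## 2. The algorithm and a transport estimate.

Let $S\subset I^d$ be a packing set. The only property of $S$ that we need is

$$\mathbf x,\mathbf y\in S,\quad 0\le t\le1,\quad \mathbf z\in Z_+^d,\quad \mathbf z\le(1-t)\mathbf x+t\mathbf y\quad\Longrightarrow\quad\mathbf z\in S. \tag{2.1}$$

For a distribution $\mu>0$ on $S$, set

$$K_\mu(\mathbf x,\mathbf y)=\frac1{2d}\min\{1,\mu(\mathbf y)/\mu(\mathbf x)\}\qquad\text{for }\mathbf y=\mathbf x\pm\mathbf e_i\in S,$$

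and place the remaining probability at $\mathbf x$. As in [5], one step of the algorithm consists of a Poisson(1) number of these transitions. The kernel at time $t$ is therefore $T_\mu^t=e^{t(K_\mu-\mathrm{Id})}$.

For $\phi:S\to\mathbf R$, let $\partial_i\phi(\mathbf z)=\phi(\mathbf z+\mathbf e_i)-\phi(\mathbf z)$ when both points lie in $S$, and let $\partial_i\phi=0$ elsewhere on $Z^d$. The norm $\|\cdot\|_2$ always refers to counting measure, and $\|\nabla\phi\|_2^2=\sum_i\|\partial_i\phi\|_2^2$. The gap $\gamma$ is the infimum of $\mathcal E(\phi)/\mathrm{Var}_\mu(\phi)$ over nonconstant $\phi$, where

$$\mathcal E(\phi)=\frac1{2d}\sum_{\{\mathbf x,\mathbf y\}}\min\{\mu(\mathbf x),\mu(\mathbf y)\}(\phi(\mathbf x)-\phi(\mathbf y))^2\ \ge\ \frac{\mu_{\min}}{2d}\|\nabla\phi\|_2^2 \tag{2.2}$$

and the sum runs over the nearest-neighbor edges of $S$.

Call a distribution $\pi$ on $I^2$ *monotone* if any two points of its support are comparable in the coordinatewise order. Any two distributions on $I$ have a monotone coupling, obtained by applying their quantile functions to the same uniform variable. If $\pi$ has marginals $\pi_1,\pi_2$ and $0<\alpha<1$, define

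$$g(x,y)=\frac{\pi(x,y)}{\pi_1(x)^\alpha\pi_2(y)^{1-\alpha}}$$

on the support of $\pi$, and $g=0$ elsewhere. Write $g(F)$ for the sum of $g$ over a subset $F$ of the support. Hölder's inequality gives

$$g(F)\le\Big(\sum_F\frac{\pi(x,y)}{\pi_1(x)}\Big)^{\alpha}\Big(\sum_F\frac{\pi(x,y)}{\pi_2(y)}\Big)^{1-\alpha}. \tag{2.3}$$

A *rule* $P$ assigns to each $(x,y)\in I^2$ a distribution $P(\cdot\mid x,y)$ on $I$. A map $I^2\to I$ is regarded as a deterministic rule. The *load* of a rule is

$$L_\alpha(P)=\sup_{\pi\text{ monotone}}\ \max_{z\in I}\ \sum_{x,y}P(z\mid x,y)\,g(x,y).$$

The Knothe coupling $(\mathbf X,\mathbf Y)$ of distributions $p,q$ on $I^d$ is generated one coordinate at a time. Given the earlier coordinates, $(X_i,Y_i)$ is drawn from the monotone coupling of the conditional laws $p(x_i\mid \mathbf X_{<i})$ and $q(y_i\mid \mathbf Y_{<i})$. Then $\mathbf X$ has law $p$, $\mathbf Y$ has law $q$, and $(\mathbf Y,\mathbf X)$ is the Knothe coupling of $q,p$.

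**LEMMA 2.1.** *Let $(\mathbf X,\mathbf Y)$ be the Knothe coupling of $p,q$, and let $P_1,\ldots,P_d$ be rules. Given $(\mathbf X,\mathbf Y)$, draw the coordinates of $\mathbf Z$ independently from the laws $P_i(\cdot\mid X_i,Y_i)$. Then for $0<\alpha<1$ and every finitely supported function $\chi$ on $Z^d$,*

$$E|\chi(\mathbf Z)|\le\|p\|_2^{\alpha}\,\|q\|_2^{1-\alpha}\,\|\chi\|_2\prod_{i=1}^dL_\alpha(P_i)^{1/2}.$$

*Proof.* Put $\omega=p(\mathbf X)^\alpha q(\mathbf Y)^{1-\alpha}$. By Hölder's inequality, $E\omega\le\|p\|_2^{2\alpha}\|q\|_2^{2(1-\alpha)}$. Factoring $p$, $q$, and their coupling into conditional laws gives

$$E[\omega^{-1}1_{\{\mathbf Z=\mathbf z\}}]=\sum_{\mathbf x,\mathbf y}\ \prod_{i=1}^dP_i(z_i\mid x_i,y_i)\,g_i(x_i,y_i).$$

The sum is over the support of the coupling, and $g_i$ is the function $g$ for the monotone coupling selected by $(\mathbf x_{<i},\mathbf y_{<i})$. Sum first over $(x_d,y_d)$, then over $(x_{d-1},y_{d-1})$, and so on. The result is at most $\prod_iL_\alpha(P_i)$. The lemma now follows from $(E|\chi(\mathbf Z)|)^2\le E\omega\cdot E[\omega^{-1}\chi(\mathbf Z)^2]$. □

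For $0\le s\le t\le1/2$ define maps on $I^2$ by

$$\psi_t(x,y)=\lfloor(1-t)x+ty\rfloor,\qquad\psi_{s,t}=\min\{\psi_s,\psi_t\},$$

so that $\psi_{t,t}=\psi_t$. Applied coordinatewise, they take $S\times S$ into $S$ by (2.1).

Given a monotone $\pi$, a *fiber* of such a map is the set of support points at which it takes a given value. A *row* is a set, possibly empty, on which $x$ is constant. A *pair* is a set $\{(x,y),(x+1,y)\}$. By (2.3),

$$g(F)\le|F|^{1-\alpha}\ \text{ for a row},\qquad g(F)\le2^\alpha\ \text{ for a pair}. \tag{2.4}$$

**LEMMA 2.2.** *Let $M=\min\{a,\lceil1/s\rceil\}$, with $M=a$ when $s=0$. Every fiber of $\psi_{s,t}$ is a pair or a row of at most $M$ points. Consequently $L_\alpha(\psi_{s,t})\le\max\{2^\alpha,M^{1-\alpha}\}$.*

*Proof.* The map is nondecreasing in each variable, and it increases by one when both variables do. Two points of a fiber are comparable, so they must agree in one coordinate. It follows that $x$ or $y$ is constant on the whole fiber.

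The map is the integer part of $\min\{(1-s)x+sy,\ (1-t)x+ty\}$. This function has slope at least $s$ in $y$ and at least $1/2$ in $x$. Hence a fiber with constant $x$ has at most $M$ points, and in a fiber with constant $y$ the values of $x$ differ by at most one. Now use (2.4). □

The two terms in Lemma 2.2 are equal when $\alpha=\log M/\log(2M)$, which explains the exponent in (1.2). We next show that the load drops when the first move is randomized.

Let $m$ be the largest power of two not exceeding $\max\{2,2a/3\}$. Then $a\le3m-1\le5(m-1)$, and therefore

$$a-1\le 3m,\qquad a-m+1\le4a/5,\qquad m\le2a/3\ \text{ if }a\ge3. \tag{2.5}$$

For two maps $\psi,\psi'$, let $[\psi,\psi']_\sigma$ be the rule that uses $\psi'$ with probability $\sigma$ and $\psi$ otherwise.

**LEMMA 2.3.** *Let $\psi=\psi_{0,1/m}$. Suppose that either $\psi'=\psi_0$, or $\psi'=\psi_{1/m}$ and $a\ge3$. For every $\sigma\in[0,1]$ there is $\alpha\in[1/2,\,1-1/(2\Lambda)]$ such that $L_\alpha(\psi)\le3$ and*

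$$L_\alpha([\psi,\psi']_\sigma)\le\kappa(\sigma):=2^{\,1-1/\Lambda-\sigma/(5\Lambda^2)}.$$

*Proof.* Fix a monotone $\pi$ and a value $z$. Let $F,F'$ be the fibers of $\psi,\psi'$ at $z$. We must bound

$$R=(1-\sigma)g(F)+\sigma g(F')$$

for an $\alpha$ that does not depend on $\pi$ or $z$.

The equality $\psi_{1/m}(x,y)=\psi_{1/m}(x+1,y)$ holds exactly when $m$ divides $y-x$. So a pair on which $\psi_{1/m}=z$ has the form

$$\{(z-j,\ z+j(m-1)),\ (z-j+1,\ z+j(m-1))\} \tag{2.6}$$

for an integer $j$. Also, $\psi(x,y)=x$ when $y\ge x$, while $\psi(x,y)=\psi_{1/m}(x,y)<x$ when $y<x$. Hence a pair on which $\psi=z$ has the form (2.6) with $j\le0$.

*Case 1: $\psi'=\psi_0$.* Put $\eta=\sigma/(10\Lambda)\le1/20$ and $\alpha=1-1/\Lambda+\eta$. Since $a^{1/\Lambda}=2^{1-1/\Lambda}$ and $\Lambda\ge2$,

$$a^{1-\alpha}\le2^{\alpha-2\eta}\le\kappa(\sigma).$$

In particular $L_\alpha(\psi)\le2$. We show that $R\le2^{\alpha-2\eta}$.

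The fiber $F'$ is the row $x=z$, so $g(F')\le2^{\alpha-2\eta}$. If $F$ is also a row, we are done. Otherwise $F$ has the form (2.6) with $j\le0$. Its second point has first coordinate greater than $z$, so every $(z,y)\in F'$ has $y\le z+j(m-1)$. If $j<0$, then $|F'|\le a-m+1$, and (2.5) gives

$$g(F')\le(4a/5)^{1-\alpha}. \tag{2.7}$$

If $j=0$, then $z\le a-2$, and $F'$ consists of $(z,z)$ and at most $a-2$ other points. Write $\xi_y=\pi(z,y)/\pi_1(z)$. When $\xi_z\le1/2$, (2.3) gives

$$g(F)\le(3/2)^\alpha\le2^\alpha\sqrt{3/4}\le2^{\alpha-2\eta},$$

and again we are done. When $\xi_z>1/2$, we have

$$\Big(\sum_y\sqrt{\xi_y}\Big)^2\le\Big(\sqrt{\xi_z}+\sqrt{(a-2)(1-\xi_z)}\Big)^2\le\frac{3a}4 .$$

The last inequality is clear for $a=2$. For $a\ge3$ the middle expression decreases in $\xi_z$ on $[1/2,1]$, and $(1+\sqrt{a-2})^2\le3a/2$ by the Cauchy–Schwarz inequality. Hölder's inequality now gives

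$$g(F')\le\sum_y\xi_y^\alpha\le\Big(\sum_y\sqrt{\xi_y}\Big)^{2-2\alpha}\Big(\sum_y\xi_y\Big)^{2\alpha-1}\le(3a/4)^{1-\alpha}.$$

Thus (2.7) holds in every remaining situation. Since $(4a/5)^{1-\alpha}\le(4a/5)^{1/\Lambda}\le2^\alpha(1-1/(5\Lambda))$ and $g(F)\le2^\alpha$, we obtain

$$R\le2^\alpha(1-2\eta)\le2^{\alpha-2\eta}.$$

*Case 2: $\psi'=\psi_{1/m}$ and $a\ge3$.* Put $a'=a(1-\sigma/5)$, $\Lambda'=\log_2(2a')$, and $\alpha=1-1/\Lambda'$. Then $2\le\Lambda'\le\Lambda-\sigma/5$, so

$$(a')^{1-\alpha}=2^\alpha\le\kappa(\sigma).$$

Also $L_\alpha(\psi)\le(5/4)2^\alpha\le3$. We show that $R\le2^\alpha$.

Lemma 2.2 and $m\le a'$ give $g(F')\le2^\alpha$. The same bound holds for $g(F)$ unless $F$ is a row of more than $4a/5$ points, so assume that it is such a row. A row of $\psi$ with $x>z$ lies in a fiber of $\psi_{1/m}$ and has at most $m$ points. Therefore $F\subset\{(z,y):y\ge z\}$.

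Suppose that $F'$ is a pair (2.6). If $j\le0$, monotonicity forces $y\le z$ on $F$, so $|F|\le1$. If $j\ge1$, it forces $y\ge m-1$ on $F$, so $|F|\le a-m+1\le4a/5$. Both are contradictions. Hence $F'$ is a row of at most $m\le4a/5$ points, and by concavity

$$R\le(1-\sigma)a^{1-\alpha}+\sigma(4a/5)^{1-\alpha}\le(a')^{1-\alpha}=2^\alpha.\qquad\square$$

We will pass from $\mathbf X$ to $\psi_{1/2}(\mathbf X,\mathbf Y)$ through the times $0,1/m,2/m,4/m,\ldots,1/2$. Label the first interval by $\Lambda$, and the interval $[2^{1-\lambda},2^{2-\lambda}]$ by the integer $\lambda$, for $3\le\lambda\le1+\log_2m$. Let $\mathcal J$ be the set of labels. By (2.5), all labels other than the first are at most $\Lambda-1/2$. Define

$$c_\Lambda=a\,2^{G(\Lambda)/2}\min\{1,15\Lambda^2/d\},\qquad c_\lambda=a\,2^{G(\lambda)/2}\quad(\lambda\in\mathcal J,\ \lambda\ne\Lambda).$$

**LEMMA 2.4.** *We have $\sum_{\lambda\in\mathcal J}c_\lambda\sqrt{1+\lambda/\ell}\le C\ell^{5/2}\sqrt\Phi/d$.*

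*Proof.* We use the identity

$$G(\ell)-G(\lambda)=(\ell-\lambda)\Big(\frac d{\ell\lambda}-2\Big).$$

Suppose first that $\Lambda^2\le d/4$. Then $\ell=\Lambda$ and $y=d/\ell^2\ge4$. We have $c_\Lambda\le15\sqrt\Phi/y$. For the other labels, $c_\lambda\le\sqrt\Phi\,2^{-(\ell-\lambda)y/4}$. These labels are integers with $\ell-\lambda\ge1/2$, so their $c_\lambda$ sum to at most $2\sqrt\Phi\,2^{-y/8}\le C\sqrt\Phi/y$. Since $\lambda\le\ell$ throughout, the sum in the lemma is at most $C\ell^2\sqrt\Phi/d$.

Now suppose that $\Lambda^2>d/4$, so that $\ell^2\ge d/4$. For every label,

$$G(\ell)-G(\lambda)\ge2(\lambda-\ell)^2/\lambda .$$

For $\lambda\le\ell$ this follows from $d\ge2\ell^2$. If $\lambda>\ell$, then $\Lambda>\ell$, so $d=2\ell^2$ and equality holds. Thus $c_\lambda/\sqrt\Phi$ is at most $2^{-(\lambda-\ell)^2/(2\ell)}$ for $\lambda\le2\ell$, and at most $2^{-\lambda/4}$ for $\lambda>2\ell$. The labels are at least $1/2$ apart, so the two ranges contribute at most $C\sqrt{\ell\Phi}$ and $C\sqrt\Phi$. Finally, $\sqrt\ell\le4\ell^{5/2}/d$. □

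**PROPOSITION 2.1.** *Let $p,q$ be distributions on a packing set $S\subset I^d$ with $\|q\|_2^2\le B$ and $\|p\|_2^2\le BH$, where $H\ge1$. Then for every $\phi:S\to\mathbf R$,*

$$|E_p\phi-E_q\phi|\le42\sqrt{dB}\ \|\nabla\phi\|_2\sum_{\lambda\in\mathcal J}c_\lambda H^{1/2-1/(4\lambda)}.$$

*Proof.* Let $(\mathbf X,\mathbf Y)$ be the Knothe coupling of $p,q$. Take one of the time intervals $[s,t]$. Put $\psi=\psi_{s,t}$, let $\psi'$ be $\psi_s$ or $\psi_t$, and set $r=\lceil(t-s)(a-1)\rceil$. Then $\psi\le\psi'\le\psi+r$.

Let $\mathbf Z_\sigma$ be obtained by using $[\psi,\psi']_\sigma$ independently in every coordinate. Let $\mathbf Z_\sigma^i$ be obtained in the same way, except that coordinate $i$ uses $\psi$. Every lattice point between $\psi(\mathbf X,\mathbf Y)$ and $\psi'(\mathbf X,\mathbf Y)$ lies in $S$, by (2.1).

Differentiating the product measure shows that $\frac d{d\sigma}E\phi(\mathbf Z_\sigma)$ is the sum over $i$ of the expected change in $\phi$ when coordinate $i$ of $\mathbf Z_\sigma^i$ is raised from $\psi$ to $\psi'$. Split this change into unit moves and apply Lemma 2.1. Since $\sum_i\|\partial_i\phi\|_2\le\sqrt d\,\|\nabla\phi\|_2$, we get, for every $\alpha\in(0,1)$,

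$$\begin{aligned}\Big|\frac d{d\sigma}E\phi(\mathbf Z_\sigma)\Big|&\le\sum_{i=1}^d\sum_{j=0}^{r-1}E|\partial_i\phi(\mathbf Z_\sigma^i+j\mathbf e_i)|\\&\le r\,L_\alpha(\psi)^{1/2}L_\alpha([\psi,\psi']_\sigma)^{(d-1)/2}\cdot\sqrt{dB}\,H^{\alpha/2}\|\nabla\phi\|_2 .\end{aligned} \tag{2.8}$$

Integrating over $\sigma\in[0,1]$ bounds $|E\phi(\psi'(\mathbf X,\mathbf Y))-E\phi(\psi(\mathbf X,\mathbf Y))|$. The exponent $\alpha$ may be chosen separately for each $\sigma$.

For an interval with label $\lambda\ne\Lambda$, take $\alpha=1-1/\lambda$. Here $1/s=2^{\lambda-1}$, so Lemma 2.2 bounds the loads of $\psi$, $\psi'$, and hence their mixtures, by $2^{1-1/\lambda}$. Also $r\le2as=4a2^{-\lambda}$. The factor before the dot in (2.8) is therefore at most $4c_\lambda$.

For the first interval, $r\le3$ by (2.5). If $a=2$ and $\psi'=\psi_{1/m}$, then $\psi'=\psi$ and there is nothing to estimate. Otherwise choose $\alpha$ by Lemma 2.3. As $\kappa(\sigma)\ge1$, the integral of the factor before the dot is at most

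$$3\sqrt3\int_0^1\kappa(\sigma)^{d/2}d\sigma=6\sqrt3\,a\,2^{G(\Lambda)/2}\int_0^12^{-\sigma d/(10\Lambda^2)}d\sigma\le6\sqrt3\,c_\Lambda .$$

In every case $1/2\le\alpha\le1-1/(2\lambda)$. Each interval needs two comparisons, so

$$|E\phi(\mathbf X)-E\phi(\psi_{1/2}(\mathbf X,\mathbf Y))|\le12\sqrt{3dB}\,\|\nabla\phi\|_2\sum_{\lambda\in\mathcal J} c_\lambda H^{1/2-1/(4\lambda)}.$$

Exchanging $p$ and $q$ replaces $H^{\alpha/2}$ in (2.8) by $H^{(1-\alpha)/2}$, which is no larger. Since $\psi_{1/2}$ is symmetric, the same bound holds with $E\phi(\mathbf Y)$ in place of $E\phi(\mathbf X)$. Add the two bounds and use $24\sqrt3<42$. □

## 3. Application to simulated annealing.

Let $f:S\to\mathbf R$ have range $h$, let $\beta\ge0$, and let $\mu\propto e^{-\beta f}$. Then $\mu_{\max}/\mu_{\min}=e^{\beta h}$. We write $\|\cdot\|_{TV}$ for total variation distance.

**THEOREM 3.1.** *Let $d\ge8$ and $a\ge2$. For every packing set $S\subset I^d$, every $f$ of range $h$, and every $\beta\ge0$,*

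$$1/\gamma\le C\ell^5e^{\beta h}\Phi .$$

*Moreover, for every $\mathbf x\in S$ and $0<\varepsilon<1$, we have $\|T_\mu^n(\mathbf x,\cdot)-\mu\|_{TV}\le\varepsilon$ whenever*

$$n\ge C\ell^5e^{\beta h}\Phi\,(\ell+\log(1/\varepsilon)).$$

*Remark.* The number of steps contains no factor $\log(1/\mu(\mathbf x))$. After that many steps, the probability that the objective exceeds $f_{\min}+\delta$ is at most $\varepsilon+\mu\{f>f_{\min}+\delta\}$. On packing sets, this number may therefore be used in place of the step count in [5, Theorem 3.1].

*Proof.* Let $\phi$ have mean zero and variance $V>0$ under $\mu$. Put $M=E_\mu\phi^+=E_\mu\phi^-$, $p=\phi^+\mu/M$, and $q=\phi^-\mu/M$. Then $E_p\phi-E_q\phi=V/M$, and Proposition 2.1 applies with $B=\mu_{\max}V/M^2$ and $H=1$. With (2.2) and Lemma 2.4 this gives

$$V\le Cd^2e^{\beta h}\Big(\sum_\lambda c_\lambda\Big)^2\mathcal E(\phi)\le C\ell^5e^{\beta h}\Phi\,\mathcal E(\phi),$$

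which is the first assertion.

For the second, let $\phi_t=T_\mu^t(\mathbf x,\cdot)/\mu$ and $V(t)=\mathrm{Var}_\mu(\phi_t)$. Reversibility gives $V'(t)=-2\mathcal E(\phi_t)$. Take $p=\phi_t\mu$ and $q=\mu$. Then

$$E_p\phi_t-E_q\phi_t=V(t),\qquad\|q\|_2^2\le\mu_{\max},\qquad\|p\|_2^2\le\mu_{\max}(1+V(t)).$$

While $V(t)\ge1$, Proposition 2.1 applies with $B=\mu_{\max}$ and $H=2V(t)$. Using (2.2) again, we find

$$1\le Cd^2e^{\beta h}\,\frac{-V'(t)}{V(t)}\Big(\sum_\lambda c_\lambda V(t)^{-1/(4\lambda)}\Big)^2 .$$

Let $t_1$ be the first time at which $V\le1$. Integrate up to $t_1$, and then use Minkowski's inequality and Lemma 2.4:

$$t_1\le Cd^2e^{\beta h}\int_1^\infty\Big(\sum_\lambda c_\lambda v^{-1/(4\lambda)}\Big)^2\frac{dv}v\le Cd^2e^{\beta h}\Big(\sum_\lambda c_\lambda\sqrt{2\lambda}\Big)^2\le C\ell^6e^{\beta h}\Phi .$$

For $t\ge t_1$, the total variation distance is at most $\frac12\sqrt{V(t)}\le\frac12e^{-\gamma(t-t_1)}$. The bound on $1/\gamma$ completes the proof. □

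**THEOREM 3.2.** *Let $d\ge8$, $a\ge2$, and $h\ge0$. There are a packing set $S\subset I^d$, defined by a nonsingular $d\times d$ matrix, and a function $f$ of range $h$ such that for every $\beta\ge0$,*

$$1/\gamma\ge\frac1{90}\,\ell\,e^{\beta h}\Phi .$$

*If $0<\varepsilon<1/2$ and $\|T_\mu^n(\mathbf x,\cdot)-\mu\|_{TV}\le\varepsilon$ for all $\mathbf x\in S$, then $n\ge\frac1{90}\ell e^{\beta h}\Phi\log(1/(2\varepsilon))$.*

*Remark.* When $\Lambda\le\sqrt{d/2}$, the set is a cube $\{0,1\}^{d-k}$ and a box $I^k$ joined at the origin, with $k$ the least integer for which $a^k\ge2^{d-k}$. For large $a$ the common point is enlarged to a simplex. The chain is then delayed both by the binary variables and by the time needed to diffuse away from the simplex.

*Proof.* Put

$$k=\lceil d/\ell\rceil,\qquad w=\lceil a2^{-\ell}/3\rceil,\qquad s=k(w-1),\qquad W=k(a-1),\qquad N=\binom{s+k}k .$$

Since $\ell\ge2$ and $d/\ell\ge2\ell\ge4$, we have

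$$4\le k\le\frac{5d}{4\ell},\qquad 4\le d-k\le k(\ell-1),\qquad d-k\ge d-\frac d\ell-1 . \tag{3.1}$$

We claim that

$$2s<a,\qquad N\le(2a2^{-\ell})^k\le a^k2^{-(d-k)}. \tag{3.2}$$

The last inequality follows from (3.1). If $w=1$, then $s=0$ and $N=1$, and the others follow from $\ell\le\Lambda$. If $w\ge2$, then $a>3\cdot2^\ell$, so $\ell<\Lambda$ and $d=2\ell^2$. Hence $k\le5\ell/2\le(5/4)2^\ell$, and $s<ka2^{-\ell}/3<a/2$. Also $w\le2a2^{-\ell}/3$, so $N=\binom{kw}k\le(ew)^k\le(2a2^{-\ell})^k$. This proves (3.2).

Write points of $Z_+^d$ as $(\mathbf u,\mathbf v)\in Z_+^{d-k}\times Z_+^k$, and put $|\mathbf v|=\sum_jv_j$. Define $S$ by

$$(W-s)u_i+|\mathbf v|\le W\quad(1\le i\le d-k),\qquad v_j\le a-1\quad(1\le j\le k).$$

The constraint matrix is triangular with positive diagonal. Since $2s<a\le W$, each $u_i$ is at most 1, and $u_i=1$ is allowed exactly when $|\mathbf v|\le s$. The simplex $\Delta=\{\mathbf v\in Z_+^k:|\mathbf v|\le s\}$ has $N$ points and lies in $I^k$. Thus

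$$S=\big(\{0,1\}^{d-k}\times\Delta\big)\ \cup\ \big(\{\mathbf 0\}\times I^k\big).$$

Let $U=\{(\mathbf 0,\mathbf v)\in S:|\mathbf v|<s+w\}$ and $f=h1_U$. Then

$$|U|\le\binom{s+w-1+k}k=N\prod_{i=1}^k\Big(1+\frac{w-1}{s+i}\Big)\le N\Big(1+\frac1k\Big)^k\le3N .$$

Use the test function $\phi(\mathbf u,\mathbf v)=\min\{1,(|\mathbf v|-s)^+/w\}$. It vanishes at the $(2^{d-k}-1)N$ points with $\mathbf u\ne\mathbf 0$. It equals 1 at the points outside $U$ with $\mathbf u=\mathbf 0$, and by (3.2) there are at least $(2^{d-k}-3)N$ of these. Both groups have at least $\frac{13}{16}2^{d-k}N$ points, and each of their points has mass $\mu_{\max}$. Since $c^2+(1-c)^2\ge1/2$ for all real $c$,

$$\mathrm{Var}_\mu(\phi)\ge\tfrac{13}{32}\,2^{d-k}N\mu_{\max}.$$

An edge along which $\phi$ changes joins a point $(\mathbf 0,\mathbf v)\in U$ to some $(\mathbf 0,\mathbf v+\mathbf e_j)$, and the change is $1/w$. Hence

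$$\mathcal E(\phi)\le\frac{3Nk\,\mu_{\min}}{2d\,w^2}.$$

Dividing, and using (3.1) and $w\ge a2^{-\ell}/3$, we obtain

$$\frac1\gamma\ge\frac{13}{48}\,e^{\beta h}\,\frac dk\,2^{d-k}w^2\ge\frac{13}{48}\,e^{\beta h}\cdot\frac{4\ell}5\cdot\frac{2^{d-d/\ell}}2\cdot\frac{a^22^{-2\ell}}9\ge\frac{\ell\,e^{\beta h}\Phi}{90}.$$

Finally, let $\chi$ be an eigenfunction of $K_\mu$ with eigenvalue $1-\gamma$, and choose $\mathbf x$ to maximize $|\chi|$. Since $E_\mu\chi=0$,

$$e^{-\gamma n}|\chi(\mathbf x)|=|T_\mu^n\chi(\mathbf x)-E_\mu\chi|\le2|\chi(\mathbf x)|\,\|T_\mu^n(\mathbf x,\cdot)-\mu\|_{TV}.$$

This gives the bound on $n$. □

**COROLLARY 3.1.** (a) *Fix $a\ge2$, let $d\ge2\Lambda^2$, and put $\theta=\log a/\log(2a)$. The supremum of $1/\gamma$ over packing sets in $I^d$ and functions of range $h$ lies between*

$$\tfrac1{360}\,\Lambda\,e^{\beta h}2^{\theta d}\qquad\text{and}\qquad C\Lambda^5e^{\beta h}2^{\theta d}.$$

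*For $\varepsilon\le1/4$, the worst-case number of steps needed to reach total variation distance $\varepsilon$ has order $e^{\beta h}2^{\theta d}\log(1/\varepsilon)$, with constants depending only on $a$.*

(b) *For $d\ge8$, let $\Gamma_d$ be the least number such that $1/\gamma\le\Gamma_de^{\beta h}D^2$ for all packing sets in $Z_+^d$, all $f$, and all $\beta\ge0$. Then*

$$C^{-1}d^{-1/2}\,2^{\,d-2\sqrt{2d}}\le\Gamma_d\le C\,d^{5/2}\,2^{\,d-2\sqrt{2d}},$$

*and the lower bound holds already for uniform distributions.*

*Proof.* Part (a) follows from the two theorems and (1.2), since $\ell=\Lambda$.

For the upper bound in (b), let $a-1$ be the largest coordinate occurring in $S$, so that $a\le2D$. Apply Theorem 3.1 with $\ell\le\sqrt{d/2}$ and $G(\ell)\le d-2\sqrt{2d}$.

For the lower bound, use Theorem 3.2 with $\beta=0$ and $a\ge\max\{d,2^{\sqrt{d/2}}\}$. Then $\ell=\sqrt{d/2}$, and the set constructed there has $D\le\max\{d-k+s,W\}\le ka\le5\ell a/2$. Hence $1/(\gamma D^2)\ge2^{d-2\sqrt{2d}}/(563\,\ell)$. □

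The paths used to prove (1.1) pass through the coordinatewise minimum of their endpoints. They are available on every set that is closed under lowering coordinates. The next example shows that this property alone cannot give our upper bounds.

**EXAMPLE 3.1.** *Let $d$ be even, and let $\mu$ be uniform on $S=(I^{d/2}\times\{\mathbf 0\})\cup(\{\mathbf 0\}\times I^{d/2})$.*

Let $\phi$ be the indicator of the first box with the origin removed. Then $|S|\,\mathrm{Var}_\mu(\phi)\ge(a^{d/2}-1)/2$ and $|S|\,\mathcal E(\phi)=1/4$, so $1/\gamma\ge a^{d/2}$. For $a\ge3$ this is exponentially larger than $2^{\theta d}=a^{d/\Lambda}$, and for fixed $d\ge8$ it is not $O(D^2)$. The convexity in (2.1) is what allows the factor $\Pi\mu_{\max}$ to be removed from (1.1).

## 4. Conclusions.

Among bounds that hold for every packing set and have the form of a dimensional constant times $e^{\beta h}D^2$, Corollary 3.1 leaves only a polynomial factor in $d$ to be gained. When the variables have a fixed range, the worst case is determined up to a constant factor. In general a factor of order $\ell^4$ separates our two bounds on the relaxation time, and we have not determined the correct power of $\ell$.

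These are worst-case statements about convergence in distribution. The examples use $d$ constraints, and their factor $e^{\beta h}$ comes from a nonlinear objective function. They do not exclude much better bounds for few constraints or for structured objectives. The upper bound depends on (2.1), so it does not cover the Gröbner basis chains of [5] on general equality constraint sets. It would be interesting to find a substitute for rounding down that makes the transport argument available there.
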